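\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\bK}{\mathbb{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Herm}{Herm}

\title[Markov property of eigenvalue processes]
{Markov and non-Markov eigenvalue processes of Dyson type in every matrix size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60B20, 60J25, 60J65}
\keywords{Markov property, eigenvalue process, Dyson's model, beta-ensembles, Laplacian algebra}

\begin{document}

\begin{abstract}
The Hermitian matrix Brownian motions with Markov eigenvalues are determined in every size, provided that the range of the covariance contains the diagonal matrices. In particular, multiplying the off-diagonal entries of Dyson's matrix of size $N\ge2$ by a positive number other than one destroys the Markov property of every finite order. The same problem is solved for independent Bessel entries with a non-degenerate Brownian diagonal. For an arbitrary covariance, the Markov cases are characterized by Laplacian algebras, and every such algebra occurs.
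\end{abstract}

\maketitle

\section{Introduction}

Let $\bF$ be $\bR$, $\mathbb C$ or $\mathbb H$, and let $c\ge0$. Consider the $N\times N$ Hermitian matrix process with entries
\begin{equation}\label{cDyson}
\Xi_{ii}(t)=B_{ii}(t),\qquad \Xi_{ij}(t)=\sqrt{c/2}\,B_{ij}(t)\quad(i<j),
\end{equation}
built from independent Brownian motions, real on the diagonal and $\bF$-valued above it. Write $\Lambda=(\lambda_1,\dots,\lambda_N)$ for the eigenvalues in decreasing order. For $c=1$, the process $\Lambda$ is Dyson's diffusion \cite{Dys62} with $\beta=\dim_\bR\bF$. For $c=0$, it consists of ordered independent Brownian motions. Both are Markov.

Fukushima, Tanida and Yano \cite{FTY10} asked whether any other $c$ gives a Markov process. They showed that none does when $N=2$, even if the off-diagonal Brownian motion is replaced by a Bessel process of any dimension. We answer their question for every $N$, and we allow the entries to have different variances and to be correlated.

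Throughout, $\Lambda$ is called Markov if $(\Lambda(t))_{t>0}$ is Markov in its own filtration; time-homogeneity is not required. By Theorem \ref{thm:reduction} below, this property does not depend on the initial law in any of our models.

Equip the space $\Herm_N(\bF)$ of Hermitian matrices with $\ip{A,B}=\operatorname{Re}\tr(AB)$. Let $\Xi$ be a driftless Brownian motion in this space with covariance operator $C\ne0$, so that $\ip{A,\Xi(t)-\Xi(0)}$ has variance $t\ip{A,CA}$. We take the range $V$ of $C$ as its state space. Let $\cD$ be the space of real diagonal matrices. For a real subspace $\bK\subset\bF$, let $\Herm_N(\bK)$ consist of the Hermitian matrices whose entries above the diagonal lie in $\bK$.

\begin{Thm}\label{thm:Gauss}
Let $N\ge2$ and suppose that $\cD\subset V$. Then $\Lambda$ is Markov if and only if both of the following hold.
\begin{itemize}
\item[(i)] There are $a>0$ and $b>-a/N$ such that
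\begin{equation}\label{cov}
\ip{A,CA}=a\tr A^2+b(\tr A)^2\qquad(A\in V).
\end{equation}
\item[(ii)] $UVU^*=\Herm_N(\bK)$ for a diagonal unitary matrix $U$ and a real subspace $\bK\subset\bF$. If $N\ge3$, then $\bK$ is $\{0\}$ or a subalgebra isomorphic to $\bR$, $\mathbb C$ or $\mathbb H$.
\end{itemize}
\end{Thm}

Thus the only Markov cases are Dyson's models with $\beta=\dim\bK$, up to the time scale and the speed of the centre of mass. For \eqref{cDyson} we have $\ip{A,CA}=\sum_iA_{ii}^2+c\sum_{i\ne j}|A_{ij}|^2$. Hence, \emph{for every $N\ge2$, the eigenvalue process of \eqref{cDyson} is Markov exactly when $c\in\{0,1\}$.} For invertible $C$, the theorem says that $\Lambda$ is Markov exactly when the increments of $\Xi$ are unitarily invariant in law. This condition was suggested by Katori and Tanemura \cite[Remark 3]{KT05}.

Next consider the real symmetric matrix process
\begin{equation}\label{Bessel}
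\Xi_{ii}(t)=\sqrt{c_{ii}}\,B_i(t),\qquad \Xi_{ij}(t)=\sqrt{c_{ij}/2}\,\xi_{ij}(t)\quad(i<j),
\end{equation}
where the Brownian motions $B_i$ and the Bessel processes $\xi_{ij}$ of dimensions $\delta_{ij}>0$ are independent.

\begin{Thm}\label{thm:Bessel}
Let $N\ge2$, $c_{ii}>0$ and $c_{ij}\ge0$. The eigenvalue process of \eqref{Bessel} is Markov if and only if $c_{11}=\dots=c_{NN}$ and either $c_{ij}=0$ for all $i<j$, or $N=2$ and $c_{12}=c_{11}$.
\end{Thm}

The case $N=2$, $c_{11}=c_{22}=1$ is the main theorem of \cite{FTY10}. Theorem \ref{thm:Bessel} also shows that the dynamical version of the tridiagonal model of Dumitriu and Edelman \cite{DE02} has non-Markov eigenvalues for all $N\ge3$ and $\beta>0$. This is so although, started from $0$, it has the one-time laws of Dyson's model (see \cite{AMP26} for a mean-reverting version). Yabuoku \cite{Yab22} derived stochastic differential equations for these eigenvalues and noted that they are of non-Markov type, since they involve the spectra of minors. The form of the equations does not by itself decide the Markov property in the filtration of $\Lambda$.

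Neither theorem survives without its assumption on the diagonal. Indeed, if $N=2$ and the entry $\Xi_{22}$ in \eqref{cDyson} or \eqref{Bessel} is set to zero, then the trace and the determinant are independent Markov processes for all values of the coefficients. To treat all covariances, we introduce a setting which covers both models.

Let $Z$ be the Markov process on $E=\bR^d\times[0,\infty)^m$ whose coordinates move independently as $d$ standard Brownian motions and $m$ Bessel processes of dimensions $\delta_1,\dots,\delta_m>0$, instantaneously reflected at $0$. Let $P_t$ be its semigroup. Let $H:\bR^{d+m}\to\Herm_N(\bF)$ be linear and injective, and put $\Xi=H(Z)$, $C=HH^*$ and $V=H(\bR^{d+m})$. Matrix Brownian motions are the case $m=0$. Write $\lambda(x)$ for the ordered eigenvalues of $H(x)$, and put $p_k(x)=\tr H(x)^k$. We call a Borel function $f$ on $E$ \emph{spectral} if $f=F\circ\lambda$ almost everywhere for some Borel function $F$. Spectral functions form an algebra which is stable under dilations and pointwise limits.

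Following Mendes and Radeschi \cite{MR20}, an algebra $\cA$ of real polynomials on $\bR^d$ is called \emph{Laplacian} if $|x|^2\in\cA$ and $\Delta\cA\subset\cA$. Its \emph{leaves} are the common level sets of its elements.

\begin{Thm}\label{thm:general}
Let $m=0$, with no assumption on the range of $H$. The following are equivalent.
\begin{itemize}
\item[(i)] $\Lambda$ is Markov.
\item[(ii)] The polynomials $\Delta p_k$ and $\nabla p_k\cdot\nabla p_l$, $1\le k,l\le N$, are spectral.
\item[(iii)] There are a Laplacian algebra and a set $\Omega\subset\bR^d$ of full measure such that $x,x'\in\Omega$ lie on the same leaf if and only if $\lambda(x)=\lambda(x')$.
\end{itemize}
Moreover, for every Laplacian algebra on $\bR^d$ there are $N$ and an injective linear map $H:\bR^d\to\Herm_N(\bR)$ for which {\rm(iii)} holds with this algebra and $\Omega=\bR^d$.
\end{Thm}

By \cite[Theorem A]{MR20} and \cite{MR23}, the partitions of the unit sphere into leaves of Laplacian algebras are exactly those given by manifold submetries, that is, the partitions into equidistant closed submanifolds. We do not use this in the proofs. It shows that an explicit list for all covariances would classify the manifold submetries of spheres. These include the orbits of every compact subgroup of $O(d)$, and also the inhomogeneous isoparametric families of \cite{FKM81}. So there are Markov eigenvalue processes whose isospectral sets are not the orbits of any group of isometries.

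All three theorems will be deduced from the next one. It also shows that a failure of the Markov property is always of a strong kind.

\begin{Thm}\label{thm:reduction}
For any $Z$ and $H$ as above, the following are equivalent.
\begin{itemize}
\item[(a)] $P_t(g\circ\lambda)$ is spectral for all $t>0$ and all bounded Borel $g$.
\item[(b)] $\Lambda$ is Markov for every initial law.
\item[(c)] For some initial law, some $h>0$ and some $k\ge1$, the sequence $(\Lambda(nh))_{n\ge1}$ is a possibly inhomogeneous Markov chain of order $k$.
\item[(d)] For $Z(0)=0$ and some $0<t_1<t_2<t_3$, the variables $\Lambda(t_1)$ and $\Lambda(t_3)$ are conditionally independent given $\Lambda(t_2)$.
\end{itemize}
\end{Thm}

Condition (a) is Dynkin's criterion. For a general function of a Markov process it is not necessary for the Markov property, as Pitman's $2M-X$ theorem shows; see \cite{RP81}. Burke and Rosenblatt \cite{BR58} found that it is necessary for stationary reversible finite chains, and our proof builds on their use of reversibility. The idea of testing whether the dynamics preserves an algebra of traces appears in work on the spectra of consecutive minors \cite{ANvM,CD}.

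\section{Classification of the Markov eigenvalue processes}\label{sec:class}

In this section and the next we take Theorem \ref{thm:reduction} for granted. We also use that $P_t(x,\cdot)$ has a density, and that $P_tf$ is continuous for Borel $f$ of polynomial growth; see Section \ref{sec:density}.

Let $\cP$ be the algebra of polynomials which are even in each Bessel coordinate. Put
\[
L=\Delta+\sum_{j=1}^m\frac{\delta_j-1}{x_{d+j}}\,\partial_{d+j}.
\]
This operator maps $\cP$ into itself and lowers the degree by two. It\^o's formula for Brownian motions and squared Bessel processes gives the finite expansion
\begin{equation}\label{poly}
P_tf=\sum_{n\ge0}\frac{(t/2)^n}{n!}L^nf\qquad(f\in\cP).
\end{equation}

\begin{Lem}\label{lem:closed}
Suppose that $\Lambda$ is Markov. If $f$ is spectral and of polynomial growth, then $P_tf$ is spectral. If $f,g\in\cP$ are spectral, then so are $Lf$ and $\nabla f\cdot\nabla g$.
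\end{Lem}

\begin{proof}
The first assertion follows from condition (a) by truncation. By \eqref{poly}, $Lf$ is a linear combination of finitely many functions $P_tf$. Finally, $2\nabla f\cdot\nabla g=L(fg)-fLg-gLf$.
\end{proof}

For the rest of this section we identify $x$ with $A=H(x)$, and we work under the assumptions of Theorem \ref{thm:Gauss} or Theorem \ref{thm:Bessel}. In both cases $H(E)=\cD+W$, where $W$ is a closed convex cone of matrices with zero diagonal. The diagonal matrices usually form a null set, but the next lemma allows us to compute on them.

\begin{Lem}\label{lem:diag}
If $f$ is continuous and spectral, then $f(A)=f(\diag\lambda(A))$ for every $A\in H(E)$. In particular, $y\mapsto f(\diag y)$ is symmetric.
\end{Lem}

\begin{proof}
Let $f=F\circ\lambda$ a.e. Fix $y^0\in\bR^N$ with strictly decreasing coordinates. Near $\diag y^0$, the map $\lambda$ is smooth and $\lambda(\diag y)=y$. Hence $(y,w)\mapsto(\lambda(\diag y+w),w)$ is a local diffeomorphism of $\bR^N\times\operatorname{span}W$ at $(y^0,0)$. Its inverse has the form $(\psi(y,w),w)$ with $\psi(y,0)=y$. Therefore
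\[
F(y)=f(\diag\psi(y,w)+w)
\]
for a.e.\ $(y,w)\in\bR^N\times W$ near $(y^0,0)$. By Fubini's theorem we may let $w\to0$ along a sequence for which this holds for a.e.\ $y$. As $y^0$ was arbitrary, $F(y)=f(\diag y)$ for a.e.\ decreasing $y$.

For fixed $w$, the Jacobian of $y\mapsto(p_1,\dots,p_N)(\diag y+w)$ is a non-zero polynomial, because its part of highest degree is $N!$ times the Vandermonde determinant. So preimages of null sets under this map are null, and by Fubini's theorem the same is true of $\lambda$. Thus $f(A)=f(\diag\lambda(A))$ a.e., and both sides are continuous.
\end{proof}

\begin{Lem}\label{lem:Jordan}
Suppose that $\Lambda$ is Markov and $p_2,p_3\in\cP$. Then \eqref{cov} holds with $a>0$ and $b>-a/N$, and $A^2\in V$ for every $A\in V$.
\end{Lem}

\begin{proof}
Since $\nabla p_k=kH^*(A^{k-1})$, we have $|\nabla p_k|^2=k^2\ip{A^{k-1},CA^{k-1}}$. By Lemma \ref{lem:closed}, this function is spectral for $k=2,3$.

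Take $k=2$. By Lemma \ref{lem:diag}, the restriction of $\ip{A,CA}$ to $\cD$ is a symmetric quadratic form, so it equals $ap_2+bp_1^2$. The same lemma extends this identity to $H(E)$, and hence to its span $V$. The inequalities on $a$ and $b$ hold because $C$ is positive definite on $V\supset\cD$.

Let $\Pi$ be the orthogonal projection onto $V$. As $C=\Pi C\Pi$ and $I\in V$, the case $k=3$ shows that $a|\Pi(A^2)|^2+bp_2^2$ is spectral. Hence so is
\[
p_4-|\Pi(A^2)|^2=|A^2-\Pi(A^2)|^2.
\]
This polynomial vanishes on $\cD$. By Lemma \ref{lem:diag} it vanishes on $H(E)$, and so on $V$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Gauss}]
Suppose that $\Lambda$ is Markov. Lemma \ref{lem:Jordan} gives (i), and shows that $V$ is closed under $A\circ B=AB+BA$. We use the usual Peirce decomposition of a Jordan algebra. Let $e_{ij}$ be the matrix units. For $i\ne j$ we have $e_{ii}\circ(e_{jj}\circ A)=A_{ij}e_{ij}+A_{ji}e_{ji}$. Hence $V$ consists of all Hermitian matrices with $A_{ij}\in K_{ij}$ for $i\neq j$, where the $K_{ij}=\overline{K_{ji}}$ are real subspaces of $\bF$. Closure under $\circ$ also gives
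\begin{equation}\label{Peirce}
K_{ij}K_{jl}\subset K_{il}\qquad(i,j,l\text{ distinct}).
\end{equation}

Put $\beta_{ij}=\dim K_{ij}$. By (i), $L=a\Delta_V+b\,\partial_I^2$, where $\Delta_V$ is the Laplacian of $V$ and $\partial_I$ is the derivative in the direction $I$. The second derivative of $p_4$ at $D=\diag y$ in a direction $B$ is $8\operatorname{Re}\tr(D^2B^2)+4\operatorname{Re}\tr(DBDB)$. Summing over an orthonormal basis of matrices $e_{ii}$ and $(ue_{ij}+\bar ue_{ji})/\sqrt2$, we obtain
\begin{equation}\label{Lp4}
Lp_4(\diag y)=12(a+b)\sum_iy_i^2+4a\sum_{i<j}\beta_{ij}(y_i^2+y_iy_j+y_j^2).
\end{equation}
This is symmetric in $y$ by Lemmas \ref{lem:closed} and \ref{lem:diag}. So all $\beta_{ij}$ have a common value $\beta$.

If $\beta=0$ or $N=2$, then (ii) follows. Otherwise choose unit vectors $u_j\in K_{1j}$ and conjugate by $U=\diag(1,u_2,\dots,u_N)$. Then $1\in K_{1j}$ for $j\ge2$, and so $1\in K_{ij}$ for all $i\ne j$ by \eqref{Peirce}. Now \eqref{Peirce} gives $K_{ij}\subset K_{il}$ and $K_{jl}\subset K_{il}$ for all distinct $i,j,l$. Hence all $K_{ij}$ equal a single space $\bK$, with $1\in\bK$ and $\bK\bK\subset\bK$. Such a subalgebra of $\bF$ is isomorphic to $\bR$, $\mathbb C$ or $\mathbb H$.

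Conversely, assume (i) and (ii), where we may take $U=I$. Any two isospectral elements of $V$ are related by a linear isometry of $V$ which fixes $I$ and preserves $\lambda$. For $N=2$ we use an orthogonal map of the traceless part. For $N\ge3$ we use a permutation if $\bK=\{0\}$, and the spectral theorem over $\bK$ otherwise. By (i), such an isometry preserves the law of $\Xi(t)-\Xi(0)$. So $P_t(g\circ\lambda)(A)=P_t(g\circ\lambda)(\diag\lambda(A))$, which is condition (a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Bessel}]
The diagonal case is Markov by Theorem \ref{thm:Gauss}. In the listed case with $N=2$, start from $0$. As observed in \cite{FTY10}, $\lambda_1+\lambda_2$ and $\lambda_1-\lambda_2$ are then multiples of a Brownian motion and of an independent Bessel process of dimension $1+\delta_{12}$. So $\Lambda$ is Markov.

Conversely, suppose that $\Lambda$ is Markov. Let $G$ be the graph whose edges are the pairs $i<j$ with $c_{ij}>0$. We claim that $G$ has no triangle. Write
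\[
p_3=f+6\sum_{i<j<l}A_{ij}A_{jl}A_{il},\qquad
f=\sum_iA_{ii}^3+3\sum_{i\ne j}A_{ii}A_{ij}^2\in\cP.
\]
Assume that $1,2,3$ form a triangle. Let $A=e_{13}+e_{31}+e_{23}+e_{32}$ and $D=\diag\lambda(A)$. Then $f(A)=0$ and $f(D)=p_3(A)=0$, so $P_tf=O(t)$ at both points as $t\to0$, by \eqref{poly}. An edge entry started from $0$ has mean equal to a positive constant times $\sqrt t$. One started from $1$ has mean tending to $1$. By independence,
\[
P_tp_3(A)\sim\gamma\sqrt t\quad\text{with }\gamma>0,\qquad P_tp_3(D)=O(t).
\]
These two quantities are equal by Lemmas \ref{lem:closed} and \ref{lem:diag}. This contradiction proves the claim.

Now $p_2,p_3\in\cP$, and Lemma \ref{lem:Jordan} applies. Since $\ip{A,CA}=\sum_{i,j}c_{ij}A_{ij}^2$ with $c_{ji}=c_{ij}$, we get $b=0$, and every non-zero $c_{ij}$ equals $a$. As $V$ is closed under squares, two adjacent edges would lie in a triangle. So the edges of $G$ are disjoint, and $p_4\in\cP$.

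On an even polynomial, $\partial_x^2+(\delta-1)x^{-1}\partial_x$ agrees with $\delta\partial_x^2$ at $x=0$. Hence \eqref{Lp4} holds with $\beta_{ij}=\delta_{ij}$ for edges and $\beta_{ij}=0$ for the other pairs. By symmetry, $G$ is empty or complete. A complete graph with disjoint edges has $N=2$.
\end{proof}

\section{Eigenvalue processes with an arbitrary covariance}

Here $m=0$, so that $L=\Delta$. We begin with properties of a Laplacian algebra $\cA$ which are known from \cite{MR20}, and recall why they hold. Let $\nabla^jf$ be the tensor of $j$-th derivatives of $f$. Induction with
\[
2\ip{\nabla^{j+1}f,\nabla^{j+1}g}=\Delta\ip{\nabla^jf,\nabla^jg}-\ip{\nabla^j\Delta f,\nabla^jg}-\ip{\nabla^jf,\nabla^j\Delta g}
\]
shows that
\begin{equation}\label{higher}
\ip{\nabla^jf,\nabla^jg}\in\cA\qquad(f,g\in\cA,\ j\ge0).
\end{equation}
Taking $j=1$ and $g=|x|^2$, we see that the Euler operator preserves $\cA$, so $\cA$ is graded. Apply Hilbert's basis theorem to the ideal generated by the polynomials $f(x)-f(x')$, $f\in\cA$. It gives homogeneous $f_1,\dots,f_n\in\cA$ of positive degree such that the leaves are the level sets of $\mathbf f=(f_1,\dots,f_n)$.

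\begin{Lem}\label{lem:pencil}
Let $f\in\cA$ be homogeneous of degree $k\ge1$. There are real symmetric matrices $H_0(x),\dots,H_k(x)$, linear in $x$, whose spectra are constant on each leaf and together determine $f(x)$.
\end{Lem}

\begin{proof}
We work on $\bigoplus_{j=0}^{k-1}(\bR^d)^{\otimes j}$, and call $j$ the level. Let $e$ be the vector $1$ of level $0$. Define $\ell u=x\otimes u$ below the top level and $\ell u=0$ on the top level, and put $J=\ell+\ell^*$. Write $f(x)=\ip{\tau,x^{\otimes k}}$ with a symmetric tensor $\tau$. Let $v$ be the contraction of $\tau$ with $x$; it is a vector of the top level. Set
\[
H_\theta(x)=J+\theta(ev^*+ve^*).
\]

The trace of any power of $H_\theta(x)$ is a fixed polynomial in $\theta$ and the numbers $\tr J^i$ and $\ip{u,J^iu'}$, where $u,u'\in\{e,v\}$. By orthogonal invariance, $\tr J^i$ depends only on $|x|$. Expand $J^i$ into words in $\ell$ and $\ell^*$, and use that $\ell^*\ell$ equals $0$ on the top level and $|x|^2$ on the others. Then $\ip{u,J^iu'}$ becomes a linear combination of the numbers $\ip{(\ell^*)^ru,(\ell^*)^su'}$, with coefficients depending only on $|x|$. Distinct levels are orthogonal, so the only such numbers which can be non-zero are
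\[
1,\qquad\ip{e,(\ell^*)^{k-1}v}=f(x),\qquad
|(\ell^*)^rv|^2=\Bigl(\frac{(r+1)!}{k!}\Bigr)^2|\nabla^{k-1-r}f(x)|^2,
\]
where $0\le r<k$. They belong to $\cA$ by \eqref{higher}. Thus the spectrum of $H_\theta(x)$ is constant on each leaf.

Finally, $\tr H_\theta(x)^k$ is a polynomial in $\theta$ of degree at most $k$. Its linear coefficient is $2k\ip{e,J^{k-1}v}=2kf(x)$. So its values at $\theta=0,\dots,k$ determine $f(x)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Lemma \ref{lem:closed} shows that (i) implies (ii).

Assume (ii). We show that the algebra $\cS$ of spectral polynomials is Laplacian. Let $r$ be the maximal rank of the differential of $(p_1,\dots,p_N)$. Choose $u=(u_1,\dots,u_r)$ among these polynomials with independent differentials at some point. By the constant rank theorem there are local coordinates $(u,w)$ in which $p_1,\dots,p_N$, and hence $\lambda$, depend only on $u$.

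Let $f\in\cS$. In these coordinates $f$ agrees a.e.\ with a function of $u$, so by continuity it does not depend on $w$. Thus $df\wedge du_1\wedge\dots\wedge du_r$ vanishes on an open set, and so everywhere. By the Jacobian criterion, $u_1,\dots,u_r$ are algebraically independent, and $\Phi(u,f)=0$ for some non-zero polynomial $\Phi$. Choose $\Phi$ of least degree in its last variable. Then $\phi=(\partial_{r+1}\Phi)(u,f)$ is a non-zero polynomial, so $\phi\ne0$ a.e. Every partial derivative of $\Phi$, evaluated at $(u,f)$, is spectral. The identity
\[
\phi\,\nabla f=-\sum_{i=1}^r(\partial_i\Phi)(u,f)\,\nabla u_i
\]
and (ii) show that $\nabla f\cdot\nabla u_i$ and $|\nabla f|^2$ are spectral. In the chain rule expansion of $\Delta[\Phi(u,f)]=0$, every term other than $\phi\,\Delta f$ is now known to be spectral. Hence $\Delta f\in\cS$.

It follows that $\cS$ is closed under $(f,g)\mapsto\nabla f\cdot\nabla g$. We have $p_2=x\cdot Qx$, where $Q=H^*H$ is invertible. By induction, $x\cdot Q^jx\in\cS$ for all $j\ge1$, and the Cayley--Hamilton theorem gives $|x|^2\in\cS$. So $\cS$ is Laplacian. Since it has countable dimension, all its elements are functions of $\lambda$ on one set $\Omega$ of full measure. As $p_1,\dots,p_N\in\cS$, we obtain (iii).

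Assume (iii) with an algebra $\cA$. Let $x,x'$ lie on one leaf, and put $\sigma=P_t(x,\cdot)-P_t(x',\cdot)$. By \eqref{poly}, $P_t\cA\subset\cA$, so $\sigma$ annihilates $\cA$. For $f\in\cA$, the image of the signed measure $f\,d\sigma$ under $z\mapsto|z|^2$ has an exponential moment, and all its moments vanish. It is therefore zero, so that $\int_{|z|\le R}f\,d\sigma=0$ for every $R$. By the Weierstrass theorem, and letting $R\to\infty$, the image of $\sigma$ under $\mathbf f$ vanishes.

We may take $\Omega$ to be $\sigma$-compact. Then $\lambda$ and $\mathbf f$ are Borel functions of each other on $\Omega$, since the maps relating them are continuous on the images of compact subsets. Hence the continuous function $P_t(g\circ\lambda)$ is constant on each leaf. For the same reason as before, it is a Borel function of $\lambda$ on $\Omega$. This is condition (a), and (i) follows.

For the last assertion, apply Lemma \ref{lem:pencil} to $f_1,\dots,f_n$, and list the resulting matrices as $H^{(0)},\dots,H^{(s)}$. Let $M$ be an integer exceeding all their sizes. Let $H$ be the direct sum in which $H^{(j)}$ is repeated $M^j$ times. Write the multiplicity of an eigenvalue of $H(x)$ in base $M$; the digits are its multiplicities in the matrices $H^{(j)}(x)$. So $\lambda(x)$ determines $\mathbf f(x)$, and it is constant on each leaf. Since $\{0\}$ is a leaf, $H$ is injective.
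\end{proof}

\section{Transition density of the driving process}\label{sec:density}

We collect the facts about $Z$ which are needed for Theorem \ref{thm:reduction}. Put $\mu(dx)=\prod_jx_{d+j}^{\delta_j-1}\,dx$ and $\kappa=d+\sum_j\delta_j$. With respect to $z^{\delta-1}dz$, the transition density at time $1$ of a Bessel process of dimension $\delta$ is
\[
2^{1-\delta/2}e^{-(x^2+z^2)/2}\sum_{n\ge0}\frac{(xz/2)^{2n}}{n!\,\Gamma(n+\delta/2)};
\]
see \cite[Ch.\ XI, \S1]{RY99}. Expanding the Gaussian kernel in the same way, we get $P_t(x,dz)=q_t(x,z)\mu(dz)$ with
\begin{equation}\label{kernel}
\begin{split}
q_t(x,z)&=t^{-\kappa/2}q_1(x/\sqrt t,z/\sqrt t),\\
q_1(x,z)&=e^{-(|x|^2+|z|^2)/2}\sum_\alpha\gamma_\alpha x^\alpha z^\alpha.
\end{split}
\end{equation}
Here $\alpha$ runs over the multi-indices which are even in the Bessel coordinates, and every $\gamma_\alpha$ is positive. The sum of the absolute values of the terms of the series is at most $Ke^{K|x||z|}$ for a constant $K$. The kernel is symmetric, continuous and strictly positive. By dominated convergence, $P_tf$ is continuous for Borel $f$ of polynomial growth. We need three further facts.

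\smallskip
\noindent(F1) For any initial law, the density $\rho_t(z)=\mathbb E\,q_t(Z(0),z)$ satisfies $t^{\kappa/2}\rho_t\to\gamma_0$ locally uniformly as $t\to\infty$. This follows from \eqref{kernel} by dominated convergence, since $q_1(x,z)$ is bounded for $x\in E$ and $|z|\le1$.

\smallskip
\noindent(F2) Let $\eta$ be a compactly supported probability measure on $E$, and let $R$ be the operator on $L^2(\eta)$ with kernel $q_h$. Then $\ip{f,Rf}>0$ for $f\ne0$. Indeed, if $\ip{f,Rf}\le0$, then \eqref{kernel} gives $\int z^\alpha e^{-|z|^2/2h}f\,d\eta=0$ for all the above $\alpha$. These monomials span an algebra which separates the points of $E$, so $f=0$ by the Stone--Weierstrass theorem.

\smallskip
\noindent(F3) If $Z(0)=0$, then $X(s)=e^{-s/2}Z(e^s)$, $s\in\bR$, is stationary and reversible, with semigroup
\[
T_sf=P_{e^s-1}[f(e^{-s/2}\,\cdot\,)].
\]
Let $\pi$ be the law of $X(0)$. Products of Hermite polynomials in the Brownian coordinates and Laguerre polynomials in the variables $x_{d+j}^2/2$ form an orthogonal basis of $L^2(\pi)$. On such a product of degree $n$ in $x$, the operator $T_s$ acts as $e^{-ns/2}$; see \cite[\S2.7]{BGL14}. In particular, $T_s$ is compact for $s>0$.

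\section{Necessity of Dynkin's criterion}

The proof of Theorem \ref{thm:reduction} takes three steps. The first reduces condition (a) to a single time.

\begin{Lem}\label{lem:onetime}
Suppose that, for some $h>0$, the function $P_h(g\circ\lambda)$ is spectral for all $g\in C_c(\bR^N)$. Then {\rm(a)} holds.
\end{Lem}

\begin{proof}
The monotone class theorem extends the hypothesis to bounded Borel $g$. Now use $P_{r^2h}f(x)=P_h[f(r\,\cdot\,)](x/r)$ and $\lambda(rx)=r\lambda(x)$ for $r>0$.
\end{proof}

The second step treats one triple of times.

\begin{Lem}\label{lem:triple}
Condition {\rm(d)} implies {\rm(a)}.
\end{Lem}

\begin{proof}
Let $\mathcal H\subset L^2(\pi)$ be the closed subspace of spectral functions. Let $S_s$ be the compression of $T_s$ to $\mathcal H$; it is compact and self-adjoint. Put $s=\log(t_2/t_1)$, $r=\log(t_3/t_2)$ and $X_i=X(\log t_i)$. For $f,f'\in\mathcal H$, reversibility gives
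\[
\mathbb E[f(X_1)\mid\Lambda(t_2)]=S_sf(X_2),\qquad
\mathbb E[f'(X_3)\mid\Lambda(t_2)]=S_rf'(X_2).
\]
So (d) yields $\ip{f,T_{s+r}f'}=\ip{S_sf,S_rf'}$, that is, $S_{s+r}=S_sS_r$. Taking adjoints, we see that $S_s$ and $S_r$ commute. Thus $\mathcal H$ has an orthonormal basis of common eigenvectors. Each such vector $f$ satisfies
\[
\ip{f,T_{s+r}f}=\ip{f,T_sf}\ip{f,T_rf}.
\]
Let $w_n$ be the squared norm of the component of $f$ of degree $n$ in (F3). The last identity reads
\[
\sum_{n,n'}w_nw_{n'}(e^{-ns/2}-e^{-n's/2})(e^{-nr/2}-e^{-n'r/2})=0.
\]
The product of the two brackets is positive for $n\ne n'$, so only one $w_n$ is non-zero. Hence $\mathcal H$ is spanned by eigenfunctions of the semigroup, and is invariant under it. The formula for $T_s$ and Lemma \ref{lem:onetime} now give (a).
\end{proof}

The third step excludes finite memory. We let time tend to infinity to remove the initial law, and then condition on $k$ equal spectra.

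\begin{Lem}\label{lem:order}
Condition {\rm(c)} implies {\rm(a)}.
\end{Lem}

\begin{proof}
The map $\lambda$ is proper, because $|\lambda(x)|=|H(x)|$. So the image $\nu$ of $\mu$ under $\lambda$ is a Radon measure. Disintegrate $\mu=\int\mu_y\,\nu(dy)$, where $\mu_y$ is a probability measure on $\lambda^{-1}(y)$. For $\mathbf y=(y_1,\dots,y_k)$ define
\[
M_{\mathbf y}(f,f')=\int f(x_1)f'(x_k)\prod_{i=1}^{k-1}q_h(x_i,x_{i+1})\prod_{i=1}^k\mu_{y_i}(dx_i).
\]
Fix $g\in C_c(\bR^N)$, and put
\[
u=P_h(g\circ\lambda),\qquad u_n=P_h(\rho_{nh}\cdot g\circ\lambda),\qquad v_n=\rho_{(n+1)h}=P_h\rho_{nh}.
\]
Let $Y_i=\Lambda((n+i)h)$ for $0\le i\le k+1$. With respect to $\nu^{\otimes k}$, the vector $(Y_1,\dots,Y_k)$ has the positive density $M_{\mathbf y}(v_n,1)$. By (c), $g(Y_0)$ and $g(Y_{k+1})$ are conditionally independent given this vector. Since $q_h$ is symmetric, this gives
\[
M_{\mathbf y}(u_n,u)\,M_{\mathbf y}(v_n,1)=M_{\mathbf y}(u_n,1)\,M_{\mathbf y}(v_n,u)
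\]
for $\nu^{\otimes k}$-a.e.\ $\mathbf y$. As $g\circ\lambda$ has compact support, (F1) shows that $(nh)^{\kappa/2}u_n\to\gamma_0u$ and $(nh)^{\kappa/2}v_n\to\gamma_0$ locally uniformly. Hence, for a.e.\ $\mathbf y$,
\begin{equation}\label{CS}
M_{\mathbf y}(u,u)\,M_{\mathbf y}(1,1)=M_{\mathbf y}(u,1)\,M_{\mathbf y}(1,u).
\end{equation}

By Lusin's theorem, $\nu$-almost all of $\bR^N$ is covered by countably many compact sets $K$ on each of which $y\mapsto\mu_y$ is weakly continuous. We may assume that $K$ is the support of $\nu|_K$. The measures $\mu_y$, $y\in K$, are carried by the compact set $\lambda^{-1}(K)$, and $u$ and $q_h$ are continuous. So both sides of \eqref{CS} are continuous on $K^k$. Therefore \eqref{CS} holds at every point of $K^k$, in particular at $\mathbf y=(y,\dots,y)$.

At such a point,
\[
M_{\mathbf y}(f,f')=\ip{f,R^{k-1}f'}_{L^2(\mu_y)},
\]
where $R$ is the operator of (F2) with $\eta=\mu_y$. Since $R$ is self-adjoint, positive and injective, this form is an inner product. Thus \eqref{CS} is the equality case of the Cauchy--Schwarz inequality, and $u$ is $\mu_y$-a.e.\ constant. This holds for $\nu$-a.e.\ $y$, so $u$ is spectral. Lemma \ref{lem:onetime} completes the proof.
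\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:reduction}]
Assume (a), and let $s,t>0$. For any initial law, $Z(s)$ has a density. Hence
\[
\mathbb E[g(\Lambda(s+t))\mid Z(r),\ r\le s]=P_t(g\circ\lambda)(Z(s))
\]
is almost surely a function of $\Lambda(s)$, which proves (b). Condition (b) implies both (c) and (d). Each of these implies (a), by Lemmas \ref{lem:order} and \ref{lem:triple}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ANvM} M. Adler, E. Nordenstam and P. van Moerbeke, \emph{Consecutive minors for Dyson's Brownian motions}, arXiv:1007.0220.

\bibitem{AMP26} G. Akemann, S. N. Majumdar and P. P\"a{\ss}ler, \emph{A tridiagonal matrix-valued process with stochastic resetting for arbitrary Dyson index $\beta>0$}, arXiv:2605.26945.

\bibitem{BGL14} D. Bakry, I. Gentil and M. Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}, Springer, 2014.

\bibitem{BR58} C. J. Burke and M. Rosenblatt, \emph{A Markovian function of a Markov chain}, Ann. Math. Statist. \textbf{29} (1958), 1112--1122.

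\bibitem{CD} F. Chapon and M. Defosseux, \emph{Quantum random walks and minors of Hermitian Brownian motion}, arXiv:1009.0808.

\bibitem{DE02} I. Dumitriu and A. Edelman, \emph{Matrix models for beta ensembles}, J. Math. Phys. \textbf{43} (2002), 5830--5847.

\bibitem{Dys62} F. J. Dyson, \emph{A Brownian-motion model for the eigenvalues of a random matrix}, J. Math. Phys. \textbf{3} (1962), 1191--1198.

\bibitem{FKM81} D. Ferus, H. Karcher and H. F. M\"unzner, \emph{Cliffordalgebren und neue isoparametrische Hyperfl\"achen}, Math. Z. \textbf{177} (1981), 479--502.

\bibitem{FTY10} R. Fukushima, A. Tanida and K. Yano, \emph{Non-Markov property of certain eigenvalue processes analogous to Dyson's model}, Adv. Stud. Pure Math. \textbf{57} (2010), 119--128.

\bibitem{KT05} M. Katori and H. Tanemura, \emph{Nonintersecting paths, noncolliding diffusion processes and representation theory}, arXiv:math/0501218.

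\bibitem{MR20} R. A. E. Mendes and M. Radeschi, \emph{Laplacian algebras, manifold submetries and the Inverse Invariant Theory Problem}, arXiv:1908.05796.

\bibitem{MR23} R. A. E. Mendes and M. Radeschi, \emph{Maximality of Laplacian algebras, with applications to Invariant Theory}, arXiv:2012.07914.

\bibitem{RY99} D. Revuz and M. Yor, \emph{Continuous Martingales and Brownian Motion}, 3rd ed., Springer, 1999.

\bibitem{RP81} L. C. G. Rogers and J. W. Pitman, \emph{Markov functions}, Ann. Probab. \textbf{9} (1981), 573--582.

\bibitem{Yab22} S. Yabuoku, \emph{Eigenvalue processes of symmetric tridiagonal matrix-valued processes associated with Gaussian beta ensemble}, arXiv:2204.00736.

\end{thebibliography}

\end{document}
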